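\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\sinc}{sinc}

\title{Sharp residual rates along the trajectory of an implicit Newton-like inertial system and its discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit Newton-like inertial system of Tan, Hu and Fang solves maximally comonotone inclusions with a residual of order $o(1/t)$, measured at the extrapolated point $x(t)+\frac t\gamma\dot x(t)$. We determine how fast the residual decays at $x(t)$ itself. The exact worst-case exponent is $\min\{\frac12,\frac{\gamma}{\gamma+1}\}$, both for the system and for its discretization, and it is attained by the gradient of a convex function of two variables. Thus the trajectory has no better guarantee than the first order flow. We then allow general time-dependent damping, scaling and extrapolation, and prove, under a lower bound on the damping and a mild regularity condition, that the exponent $\frac12$ cannot be exceeded. This separates the implicit Newton-like correction from the explicit one, which gives $o(1/t)$ along the trajectory.
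\end{abstract}

\section{Introduction}

Consider, in a real Hilbert space $\HH$, the inclusion
\begin{equation}\label{problem}
\text{find } x^*\in\HH \text{ with } 0\in\A(x^*),
\end{equation}
where $\A:\HH\to2^{\HH}$ is maximally $\rho$-comonotone and has a zero. For $\eta>\max\{-2\rho,0\}$, the Yosida regularization $\A_\eta$ is cocoercive and has the same zeros as $\A$. The accuracy of a point $x$ is therefore measured by its \emph{residual} $\|\A_\eta(x)\|$. The benchmark is the flow $\dot x+\A_\eta(x)=0$, whose residual is square integrable and of order $o(t^{-1/2})$.

Faster systems originate in the model of Su et al.\ \cite{SBC} for Nesterov's method, to which Attouch et al.\ \cite{APR} added Hessian driven damping. For operators, this damping becomes a Newton-like correction term; see Attouch and L\'aszl\'o \cite{AL} and Bo\c t et al.\ \cite{BCN}. For problem \eqref{problem}, Tan et al.\ \cite{THF1} studied
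\begin{equation}\label{explicit}
\ddot x(t)+\frac\alpha t\dot x(t)+\frac\beta t\A_\eta(x(t))+\frac d{dt}\A_\eta(x(t))=0
\end{equation}
and obtained $\|\A_\eta(x(t))\|=o(1/t)$ for suitable parameters. The fast Krasnosel'ski\u\i--Mann methods of \cite{BN,BCF} achieve the same rate in discrete time.

The correction can also be introduced implicitly, by evaluating the operator ahead of the trajectory:
\begin{equation}\label{general}
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\A_\eta\big(x(t)+\theta(t)\dot x(t)\big)=0 .
\end{equation}
A formal Taylor expansion produces the term $\beta(t)\theta(t)\frac d{dt}\A_\eta(x(t))$. Muehlebach and Jordan \cite{MJ} and Alecsa et al.\ \cite{ALP} used this device for gradients, and Adly et al.\ \cite{AAV} used it for cocoercive operators. For a gradient system with dry friction and a small constant shift, Adly \cite{Adly} has quantified the discrepancy between the two forms. As the implicit counterpart of \eqref{explicit}, Tan et al.\ \cite{THF} proposed
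\begin{equation}\label{DS}
\ddot x(t)+\frac\alpha t\dot x(t)+\frac\beta t\A_\eta(z(t))=0,\qquad z(t):=x(t)+\frac t\gamma\dot x(t),\qquad t\ge t_0>0,
\end{equation}
together with the algorithm
\begin{equation}\label{AL}
z_n=x_n+\frac n\gamma(x_n-x_{n-1}),\qquad
x_{n+1}=x_n+\Big(1-\frac\alpha n\Big)(x_n-x_{n-1})-\frac\beta n\A_\eta(z_n),\qquad n\ge1 .
\end{equation}
They proved that $x(t)$ and $x_n$ converge weakly to solutions, and that the residuals of $z(t)$ and $z_n$ are $o(1/t)$ and $o(1/n)$.

Their estimates give no rate for $z(t)-x(t)$, and hence none for the residual of $x(t)$. We ask whether $x(t)$ inherits the fast rate, as the analogy with \eqref{explicit} suggests. It does not. Put
\[
\kappa:=\min\Big\{\frac12,\frac{\gamma}{\gamma+1}\Big\}.
\]
Under the hypotheses of \cite{THF}, we prove the following for \eqref{DS}, and likewise for \eqref{AL}.
\begin{itemize}
\item \emph{Integral estimate.} If $\gamma>1$, then $\int_{t_0}^{\infty}\|\A_\eta(x(t))\|^2dt<\infty$.
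\item \emph{Point estimate.} $\|\A_\eta(x(t))\|=O(t^{-\kappa})$. If $\gamma\ne1$ or $\dim\HH<\infty$, then $O$ can be replaced by $o$.
\item \emph{Optimality.} Neither estimate can be improved by a prescribed factor tending to zero, however slowly. This holds for all admissible parameters, already for Lipschitz gradients of convex functions on $\R^2$.
\end{itemize}
The obstruction extends well beyond the coefficients of \eqref{DS}.
\begin{itemize}
\item \emph{A barrier for \eqref{general}.} Suppose that $\alpha(t)\theta(t)\ge1+\dot\theta(t)$ and that the correction coefficient $\beta(t)\theta(t)$ is bounded, as it is in \eqref{DS}. Under a regularity condition satisfied by all power laws, no rate better than $o(t^{-1/2})$ holds for all operators (Theorem \ref{th:barrier}).
\end{itemize}

The closest earlier work is that of Attouch et al.\ \cite{ABN}. After the substitution $t=s^2$, their system is the boundary case $\alpha=\gamma+1$ of \eqref{DS}. They represent $x$ as an average of $z$ and transfer estimates by Jensen's inequality. For Lipschitz gradients and $\gamma>1$ this gives $o(t^{-1/2})$, and they also extend the technique to cocoercive operators. Our upper estimates build on that representation. The main contribution here is the lower bounds. Luner and Grimmer \cite{LG} showed with Huber functions that averaging harms gradient descent, and our exponent $\frac\gamma{\gamma+1}$ comes from a similar one-dimensional effect. The exponent $\frac12$ has a different cause: $z$ follows the floor of a slightly bent valley, while its average $x$ cuts the corner and climbs the wall.

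Section \ref{sec2} collects the tools. Section \ref{sec3} treats the continuous systems and Section \ref{sec4} the algorithm. Section \ref{sec5} contains examples, and Section \ref{sec6} concludes.

\section{Notations and preliminaries}\label{sec2}

We follow the terminology of \cite{BC}. We write $J_\eta^{\A}=(Id+\eta\A)^{-1}$, $\A_\eta=(Id-J^{\A}_\eta)/\eta$ and $u_+=\max\{u,0\}$. The directional derivative of a convex function is $\phi'(x;\xi)$, and $h'_-$ denotes a left derivative. Throughout,
\[
\rho\in\R,\qquad \eta>\max\{-2\rho,0\},\qquad \nu:=\rho+\eta>0 .
\]
The letters $c,C$ denote positive constants that may change from line to line. A \emph{gauge} is a nonincreasing function $\psi:(0,\infty)\to(0,\infty)$ that tends to $0$ at infinity.

\begin{definition}[\cite{BMW}]
An operator $\A$ is $\rho$-comonotone if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ whenever $u\in\A x$ and $v\in\A y$. It is maximally so if it has no proper $\rho$-comonotone extension. A $\nu$-comonotone map $V:\HH\to\HH$ is called $\nu$-cocoercive.
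\end{definition}

\begin{proposition}\label{pr:coco}
A map $V:\HH\to\HH$ equals $\A_\eta$ for some maximally $\rho$-comonotone $\A$ if and only if it is $\nu$-cocoercive. In that case $\zer\A=\zer V$.
\end{proposition}
\begin{proof}
Necessity is in \cite[Proposition 2.3]{THF1}. Conversely, let $\A$ have graph $\{(\zeta-\eta V\zeta,V\zeta):\zeta\in\HH\}$. Then $\A$ is $\rho$-comonotone, $\A_\eta=V$, and the zeros agree. If $(x,u)$ belongs to a $\rho$-comonotone extension, testing with $\zeta=x+\eta u$ gives $\nu\|u-V\zeta\|^2\le0$. Hence $u\in\A x$.
\end{proof}

\begin{proposition}[{\cite[Sections 3 and 4]{THF}}]\label{pr:THF}
Assume that
\begin{equation}\label{H}\tag{H}
\A\text{ is maximally $\rho$-comonotone},\quad\zer\A\neq\emptyset,\quad\beta,\gamma>0,\quad\alpha>\gamma+2 .
\end{equation}
Then every solution of \eqref{DS} converges weakly to a zero of $\A$, and
\[
\|\dot x(t)\|+\|\A_\eta(z(t))\|=o(1/t),\qquad\int_{t_0}^\infty t\big(\|\dot x(t)\|^2+\|\A_\eta(z(t))\|^2\big)dt<\infty .
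\]
If also $\beta<2\gamma\nu$, the same holds for \eqref{AL}, with $x_n-x_{n-1}$ in place of $\dot x(t)$ and a sum in place of the integral.
\end{proposition}

The next inequality is a standard tool of nonlinear ergodic theory; compare \cite{Baillon,Bruck}.

\begin{lemma}\label{le:mean}
Let $V$ be $\nu$-cocoercive and let $\zeta$ be a bounded $\HH$-valued random variable on a probability space with measure $\mathfrak m$. Put $\bar\zeta=\int\zeta\,d\mathfrak m$. Then
\[
\nu\Big\|V\bar\zeta-\int V\zeta\,d\mathfrak m\Big\|^2\le\int\langle V\zeta,\zeta-\bar\zeta\rangle\,d\mathfrak m .
\]
\end{lemma}
\begin{proof}
Integrate $\nu\|V\zeta-V\bar\zeta\|^2\le\langle V\zeta-V\bar\zeta,\zeta-\bar\zeta\rangle$ and use Jensen's inequality.
\end{proof}

\begin{lemma}\label{le:max}
Let $a,g\ge0$ be continuous functions of time.
\begin{enumerate}
\item[(i)] Let $U,W$ be locally absolutely continuous real functions such that
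\[
\dot U\le g(W-U)+e_1,\qquad\dot W\le a(U-W)+e_2\quad\text{a.e.}
\]
Then $M=\max\{U,W\}$ satisfies $\dot M\le e_1$ a.e.\ on $\{M=U\}$ and $\dot M\le e_2$ a.e.\ on $\{M=W\}$.
\item[(ii)] Let $x,z$ be $C^1$ curves with $\dot x=g(z-x)+\xi_1$ and $\dot z=a(x-z)+\xi_2$, and let $\phi$ be convex and Lipschitz. Then (i) applies to $U=\phi(x)$ and $W=\phi(z)$, with $e_1=\phi'(x;\xi_1)$ and $e_2=\phi'(z;\xi_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Almost everywhere on $\{M=U\}$ we have $\dot M=\dot U$ and $W\le U$, and symmetrically on $\{M=W\}$. For (ii), use the sublinearity of $\phi'(x;\cdot)$ and $\phi'(x;z-x)\le\phi(z)-\phi(x)$.
\end{proof}

\section{Residual properties of the inertial dynamical system}\label{sec3}

For a solution of \eqref{DS}, set
\[
v(t)=\A_\eta(z(t)),\qquad w(t)=t^\gamma,\qquad p(t)=x(t)+\frac t{\alpha-1}\dot x(t),\qquad b=\frac\beta{\alpha-1}.
\]
Direct differentiation gives
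\begin{gather}
\dot x=\frac\gamma t(z-x),\qquad\dot z=\frac{\alpha-\gamma-1}t(x-z)-\frac\beta\gamma v,\label{first}\\
w(t)x(t)=w(s)x(s)+\int_s^t\dot w(r)z(r)\,dr\qquad(t_0\le s\le t),\label{avg}\\
\dot p=-bv .\label{p}
\end{gather}
Formula \eqref{avg} is the averaging representation of \cite{ABN}. Under \eqref{H}, the point $p(t)$ lies on the segment $[x(t),z(t)]$, and all three curves are bounded by Proposition \ref{pr:THF}.

\subsection{Convergence analysis}

\begin{theorem}\label{th:upper}
Assume \eqref{H} and let $x$ solve \eqref{DS}. The following hold.
\begin{enumerate}
\item[(i)] If $\gamma>1$, then $\int_{t_0}^\infty\|\A_\eta(x(t))\|^2dt<\infty$.
\item[(ii)] $\|\A_\eta(x(t))\|=O(t^{-\kappa})$. If $\gamma\ne1$, or if $x(t)$ converges strongly, then $\|\A_\eta(x(t))\|=o(t^{-\kappa})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $t_0\le s\le t/2$, let $\mathfrak m$ be the probability measure on $[s,t]$ proportional to $\dot w(r)dr$. Put
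\[
\bar z=\int z\,d\mathfrak m,\qquad I=\int\|v\|\,d\mathfrak m,\qquad S=\int\langle v,z-\bar z\rangle\,d\mathfrak m .
\]
By \eqref{avg}, $\|x(t)-\bar z\|\le C(s/t)^\gamma$. Since $\A_\eta$ is Lipschitz, Lemma \ref{le:mean} gives
\begin{equation}\label{basic}
\|\A_\eta(x(t))\|\le C\big((s/t)^\gamma+I+\sqrt S\big),\qquad 0\le S\le CI,\qquad I\le Ct^{-\gamma}\int_s^tr^{\gamma-1}\|v(r)\|\,dr,
\end{equation}
with $C$ independent of $s$ and $t$.

\emph{Case $\gamma>1$.} Take $s=t_0$. Then $I=o(1/t)$, which proves (ii). For (i) it remains to show that $S$ is integrable in $t$. We have
\[
\|z(r)-\bar z\|\le\frac r\gamma\|\dot x(r)\|+\int_r^t\|\dot x(\xi)\|\,d\xi+Ct^{-\gamma}.
\]
By Fubini's theorem,
\[
\int_{2t_0}^\infty S\,dt\le C+C\int_{t_0}^\infty r\|v(r)\|\|\dot x(r)\|\,dr+C\iint_{t_0<r<\xi}\Big(\frac r\xi\Big)^{\gamma-1}\|v(r)\|\|\dot x(\xi)\|\,dr\,d\xi .
\]
Using $2\|v(r)\|\|\dot x(\xi)\|\le\frac r\xi\|v(r)\|^2+\frac\xi r\|\dot x(\xi)\|^2$ and $\gamma>1$, we bound both integrals by $C\int_{t_0}^\infty r(\|v\|^2+\|\dot x\|^2)dr$, which is finite.

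\emph{Case $\gamma<1$.} Fix $\varepsilon>0$ and take $s=\varepsilon t^\kappa$. Then $(s/t)^\gamma=\varepsilon^\gamma t^{-\kappa}$ and $I=o(t^{-\gamma}s^{\gamma-1})=o(t^{-2\kappa})$. Hence $\limsup t^\kappa\|\A_\eta(x(t))\|\le C\varepsilon^\gamma$, and we let $\varepsilon\to0$.

\emph{Case $\gamma=1$.} Take $s=\varepsilon\sqrt t$. Then $I=O(t^{-1}\log t)$. The measure $\mathfrak m$ is uniform, so \eqref{p} gives
\begin{equation}\label{critical}
(t-s)S=\frac{\|p(s)-\bar z\|^2-\|p(t)-\bar z\|^2}{2b}+\int_s^t\langle v,z-p\rangle\,dr .
\end{equation}
The last integral is at most $C\int_s^\infty r\|v\|\|\dot x\|\,dr$, which tends to $0$. Thus $S=O(1/t)$. If $x(t)$ converges strongly, then $p(s)-\bar z\to0$ and $S=o(1/t)$. We conclude from \eqref{basic} as before.
\end{proof}

\subsection{Optimality of the estimates}\label{sub:opt}

Coordinates in $\R^2$ are written $(u,y)$, or indicated by superscripts. Let $\Phi,H:\R\to\R$ be convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with
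\begin{equation}\label{Hgrowth}
H'_-(y)\ge\tfrac18\min\{y,1\}\qquad(y>0).
\end{equation}
Define
\[
h=H\circ\Phi,\qquad F(u,y)=\max\{h(u),H(y)\},\qquad\Delta(u,y)=y-\Phi(u),\qquad K=\{\Delta\ge0\}.
\]
The function $F$ is convex and is minimized at the origin. The graph of $\Phi$ is the floor of its valley, and $K$ is closed and convex. For $\lambda>0$ let $J=J_\lambda^{\partial F}$ and $V=(\partial F)_\lambda$. Write $(\hat u,\hat y)=J(u,y)$. Since $V(u,y)\in\partial F(\hat u,\hat y)$, the subdifferential rule for a maximum gives
\begin{equation}\label{maxrule}
V(u,y)=\big((1-\vartheta)h^*,\vartheta H^*\big),\qquad h^*\in\partial h(\hat u),\quad H^*\in\partial H(\hat y),\quad\vartheta\in[0,1].
\end{equation}
Here $\vartheta=0$ if $H(\hat y)<h(\hat u)$, and $\vartheta=1$ if $H(\hat y)>h(\hat u)$. In particular $V^1,V^2\ge0$ and $\hat u\le u$.

\begin{lemma}\label{le:valley}
For all $(u,y)\in\R^2$ and $r\ge0$:
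\begin{enumerate}
\item[(i)] $J(K)\subset K$;
\item[(ii)] $(\lambda+8)V^2(u,y)\ge\min\{\Delta(u,y),1\}$;
\item[(iii)] $(r-\hat u)_+\le(r-u)_++\lambda h'_-(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $\hat y<\Phi(\hat u)$. Then $\hat y<0$ or $H(\hat y)<h(\hat u)$, and in both cases $V^2=0$. Thus $y=\hat y<\Phi(u)$, so $(u,y)\notin K$.

(ii) If $\hat y\le\Phi(\hat u)$, then $\lambda V^2=y-\hat y\ge\Delta(u,y)$. Otherwise $\hat y>0$ and $\vartheta=1$, so \eqref{Hgrowth} gives $8V^2\ge\min\{y-\lambda V^2,1\}$. Now use $y\ge\Delta(u,y)$.

(iii) If $\hat u<r$, then $u-\hat u=\lambda V^1\le\lambda h'_-(r)$.
\end{proof}

\begin{lemma}\label{le:traj}
Assume \eqref{H} with $\A_\eta=V$, and let $x(t_0),z(t_0)\in K\cap\{u\ge1\}$.
\begin{enumerate}
\item[(i)] $x(t),z(t)\in K$ for all $t$. If $\varphi:\R^2\to\R$ is concave and is nonnegative on $K$, then $w(t)\varphi(x(t))$ is nondecreasing.
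\item[(ii)] There is $C_0>0$ such that $\min\{x^1(t),z^1(t)\}\ge r-C_0h'_-(r)\,t$ for all $r\in[0,1]$ and $t\ge t_0$. In particular $x^1,z^1\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi$ be convex and Lipschitz, with $\phi\circ J\le\phi+\lambda\delta$ for a constant $\delta\ge0$. Then $\phi'(z;-v)\le(\phi(Jz)-\phi(z))/\lambda\le\delta$. By \eqref{first} and Lemma \ref{le:max},
\begin{equation}\label{comparison}
\max\{\phi(x(t)),\phi(z(t))\}\le\max\{\phi(x(t_0)),\phi(z(t_0))\}+C_0\delta t,
\end{equation}
where $C_0=\beta/\gamma$. Since $J$ is nonexpansive and maps $K$ into itself, we may take $\phi=\operatorname{dist}(\cdot,K)$ and $\delta=0$. Together with \eqref{avg} and Jensen's inequality, this proves (i). For (ii), take $\phi(u,y)=(r-u)_+$ and $\delta=h'_-(r)$.
\end{proof}

\begin{theorem}\label{th:lower}
For every gauge $\psi$ there is a convex Lipschitz function $F:\R^2\to\R$ with the following property. Let $\beta,\gamma>0$ and $\alpha>\gamma+2$, and let $\A=(\partial F)_{2|\rho|+\eta}$. Then \eqref{H} holds, and the solution of \eqref{DS} with $x(t_0)=(1,1)$ and $\dot x(t_0)=0$ satisfies
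\[
\int_{t_0}^\infty\frac{\|\A_\eta(x(t))\|^2}{\psi(t)^2}\,dt=\infty,\qquad
\limsup_{t\to\infty}\frac{t^{\kappa}\|\A_\eta(x(t))\|}{\psi(t)}=\infty .
\]
\end{theorem}
\begin{proof}
Let $r_k=4^{-k}$ and $T_0=1$. For $k\ge1$ choose $T_k$ such that
\begin{equation}\label{Tk}
T_k\ge\exp(4^kT_{k-1}),\qquad\psi(\sqrt{T_k})\le r_k/k .
\end{equation}
Put $\epsilon_k=r_k/T_k$ and $\mu_k=r_k/\sqrt{T_k}$. Define continuous functions $\Phi$ and $H$, vanishing on $(-\infty,0]$, by
\[
\Phi'=\begin{cases}T_k^{-1/2}&\text{on }(r_k,2r_k),\\2T_k^{-1/2}&\text{on }(2r_k,4r_k),\\1/2&\text{on }(1,\infty),\end{cases}
\qquad
H'=\begin{cases}\mu_k&\text{on }(\Phi(r_k),\Phi(4r_k)),\\1&\text{on }(\Phi(1),\infty),\end{cases}
\]
where $k\ge1$. Both are convex and Lipschitz, and \eqref{Hgrowth} holds because $\Phi(4r_k)\le8\mu_k$. Let $F$ be the associated function and $\lambda=2(|\rho|+\eta)$. Then $\A_\eta=(\partial F)_\lambda=V$ is $\lambda$-cocoercive and $\lambda\ge2\nu$. So \eqref{H} holds by Proposition \ref{pr:coco}, and Lemma \ref{le:traj} applies.

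The slope of $h$ is $\epsilon_k$ on $(r_k,2r_k)$ and $2\epsilon_k$ on $(2r_k,4r_k)$. If $(u,y)\in K$ and $\hat u>r_k$, then $\hat y>\Phi(r_k)$ by Lemma \ref{le:valley}(i). Hence \eqref{maxrule} gives
\begin{equation}\label{force}
(u,y)\in K,\ \hat u>r_k\quad\Longrightarrow\quad\frac{V^1}{\epsilon_k}+\frac{V^2}{\mu_k}\ge1\quad\Longrightarrow\quad\|V\|\ge\frac{\epsilon_k}2 .
\end{equation}
From now on $k$ is large, constants do not depend on $k$, and we drop the index from $r_k,T_k,\epsilon_k,\mu_k$. We shall use $\|v(t)\|\le C/t$, and the fact that $1/r$ and $1/\epsilon_{k-1}$ are at most $\log T$.

\emph{Step 1: position at time $s:=T/(2C_0)$.} Lemma \ref{le:traj}(ii), applied at the level $4r$, gives $x^1(t)\ge3r$ for $t\le s$. For $t\ge\sqrt T$ we have $\|v(t)\|<\epsilon_{k-1}/2$. By \eqref{force} with index $k-1$, it follows that $(Jz(t))^1\le4r$, so $z^1(t)\le4r+CT^{-1/2}$. By \eqref{avg} on $[\sqrt T,s]$, we get $x^1(s)\le4r+CT^{-1/2}+CT^{-\gamma/2}$. Therefore
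\begin{equation}\label{position}
3r\le x^1(s)\le5r,\qquad z^1(t)\le5r\quad(t\ge s).
\end{equation}

\emph{Step 2: the corner $u=2r$ is reached in time $O(T)$.} Let $G=\{t\ge s:z^1(t)>3r/2\}$. For $t\in G$ we have $(Jz(t))^1>r$ and $v^2(t)\le C/T\le\mu/2$. So $v^1(t)\ge\epsilon/2$ by \eqref{force}. Since $v^1\ge0$, $p^1\ge0$ and $p^1(s)\le5r$, equation \eqref{p} shows that $G$ has measure $|G|\le10T/b$. For $N\ge2$, \eqref{avg} and \eqref{position} give
\[
x^1(Ns)\le\frac{3r}2+5r\,\frac{w(s)+|G|\max_{[s,Ns]}\dot w}{w(Ns)}\le\frac{3r}2+Cr\big(N^{-\gamma}+N^{-1}\big),
\]
with $C$ independent of $N$. Fix an integer $N$, independent of $k$, for which the right side is at most $2r$. The first time $t_k$ at which $x^1\le2r$ then satisfies
\begin{equation}\label{hit}
s<t_k\le Ns,\qquad r\le x^1(t_k)\le2r .
\end{equation}

\emph{Step 3: the trajectory cuts the corner.} Let $\Lambda$ be the affine function that agrees with $\Phi$ on $[r,2r]$, and let $\varphi(u,y)=y-\Lambda(u)$. Then $\varphi\ge0$ on $K$, and
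\[
\varphi(x(s))\ge\Phi(3r)-\Lambda(3r)=\mu .
\]
By \eqref{hit}, $\Delta(x(t_k))=\varphi(x(t_k))$. Apply Lemma \ref{le:traj}(i) to $\varphi$ on $[s,t_k]$ and then to $\Delta$ on $[t_k,2t_k]$. This gives $\Delta(x(t))\ge c\mu$ on the latter interval. By Lemma \ref{le:valley}(ii),
\begin{equation}\label{low1}
\|V(x(t))\|\ge c\,r\,t^{-1/2}\qquad(t_k\le t\le2t_k).
\end{equation}

\emph{Step 4: the trajectory lags behind at $u=r$.} Let $t_k'=T^{1+1/\gamma}$. By Lemma \ref{le:traj}(ii), $z^1(t)\ge r-\delta$ for $t\le t'_k$, where $\delta=2C_0\epsilon_{k+1}t_k'$. By \eqref{Tk}, $\delta=o(\epsilon)$. From \eqref{avg} and \eqref{position},
\[
x^1(t'_k)-r+\delta\ge2r\,\frac{w(s)}{w(t_k')}\ge c\epsilon .
\]
If $(Jx(t_k'))^1\le r$, then $\lambda V^1(x(t_k'))\ge c\epsilon-\delta$. Otherwise \eqref{force} applies. In both cases the residual is at least a constant multiple of $\epsilon$, that is,
\begin{equation}\label{low2}
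\|V(x(t_k'))\|\ge c\,r\,(t_k')^{-\gamma/(\gamma+1)} .
\end{equation}

All times in \eqref{low1} and \eqref{low2} exceed $\sqrt T$, so $\psi\le r/k$ there. Thus $[t_k,2t_k]$ contributes at least $ck^2$ to the integral in the statement, and the quotient under the upper limit is at least $ck$ at $t_k$ or at $t'_k$.
\end{proof}

\begin{remark}
We compare these results with the known ones.
\begin{itemize}
\item \emph{Explicit correction.} Eliminating $x$ from \eqref{first} gives
\[
\ddot z+\frac\alpha t\dot z+\frac{\beta(\gamma+1)}{\gamma t}\A_\eta(z)+\frac\beta\gamma\frac d{dt}\A_\eta(z)=0 .
\]
So it is $z$ that solves a system of type \eqref{explicit}. This explains why the estimates of \cite{THF} match those of \cite{THF1}.
\item \emph{First order flow.} In Theorem \ref{th:lower}, both $\A$ and $\A_\eta$ are gradients of Moreau envelopes of $F$. For such operators, $\dot x+\A_\eta(x)=0$ has residual $o(1/t)$ \cite[Theorem 1]{ABN}. On this class the worst-case residual of $x(t)$ is therefore strictly larger than that of steepest descent.
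\end{itemize}
\end{remark}

\subsection{A barrier for general coefficients}

In this subsection $\alpha,\beta,\theta$ are the coefficient functions of \eqref{general} on $[t_0,\infty)$. We assume that $\alpha,\beta$ are continuous, $\theta$ is $C^1$, and $\beta,\theta>0$. Put
\[
q(t)=\alpha(t)\theta(t)-\dot\theta(t),\qquad\tau(t)=\int_{t_0}^t\beta(r)\theta(r)\,dr .
\]
A change of time preserves the form of \eqref{general}, so a rate is meaningful only relative to a clock. We use the clock $\tau$, in which the correction coefficient equals $1$, as in \eqref{explicit}.

\begin{theorem}\label{th:barrier}
Assume that $\tau(t)\to\infty$ and $q\ge1$. Assume also that $q$ is bounded, or that $q/(\beta\theta^2)$ is eventually monotone. Then, for every gauge $\psi$, there are a maximally $\rho$-comonotone operator $\A$ on a separable Hilbert space, with $\zer\A\ne\emptyset$, and a solution of \eqref{general} with $\dot x(t_0)=0$, such that
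\[
\limsup_{t\to\infty}\frac{\sqrt{\tau(t)}\,\|\A_\eta(x(t))\|}{\psi(t)}=\infty .
\]
\end{theorem}

The idea is that the length $L$ of the lag between $x$ and the extrapolated point cancels out. Up to time $T$, rotations of speed $\omega\approx(LT)^{-1/2}$ are hardly damped. A corner met at speed $\omega$ creates a residual of order $\omega\sqrt L\approx T^{-1/2}$.

\begin{proof}
\emph{Step 1: reductions.} We seek $\A_\eta=V/(3\nu)$ with $V$ a $\frac13$-cocoercive map, which Proposition \ref{pr:coco} allows. Put $z=x+\theta\dot x$ and take $\tau/(3\nu)$ as the new time, again denoted by $t$. The system becomes
\begin{equation}\label{pair}
\dot x=g(z-x),\qquad\dot z=a(x-z)-V(z),\qquad z(0)=x(0),
\end{equation}
where $g=3\nu/(\beta\theta^2)>0$ and $a=(q-1)g\ge0$. It suffices to prove the following.

\smallskip\noindent
\textbf{Claim.} There is $c>0$ such that, for arbitrarily large $T$, some $\frac13$-cocoercive $V$ on a separable Hilbert space, with $V(0)=0$, and some unit vector $x(0)$ give $\|V(x(T))\|\ge c/\sqrt T$.
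\smallskip

Indeed, choose such maps $V_j$ with times tending to infinity so fast that $\psi\le4^{-j}$ at the corresponding original times. The direct sum of the maps $2^{-j}V_j(2^j\,\cdot)$ is $\frac13$-cocoercive and vanishes at $0$. Multiply the $j$th initial point by $2^{-j}$. The system decouples, and at the $j$th time the quotient in the theorem is at least $c\,2^j$.

Let $\sigma(t)=\int_0^tg$. For $V=Id$ on $\R$ and $x(0)=1$, Lemma \ref{le:max} applied to $-x,-z$ gives $z\ge0$. Hence $x(t)\ge e^{-\sigma(t)}$. This proves the Claim unless
\begin{equation}\label{sigma}
t\le e^{2\sigma(t)}\quad\text{for all large }t,
\end{equation}
which we now assume. Define the lag $\ell$ and the progress $m$ by
\[
\dot\ell=1-qg\ell,\qquad\dot m=g\ell,\qquad\ell(0)=m(0)=0 .
\]
Then $0\le\ell(t)\le t$, $\int_0^tqg\ell\le t$ and $\dot m+\dot\ell=1-a\ell$.

\emph{Step 2: slow rotations.} Let $E=L^2([-1,1],\frac12d\xi;\mathbb C)$, regarded as a real Hilbert space. Let $B$ be multiplication by $i\xi$, and let $\Gamma(r)\in E$ be the function $\xi\mapsto e^{ir\xi}$. Then $B$ is skew, $\|B\|\le1$, $\Gamma'=B\Gamma$, $\|\Gamma'\|=3^{-1/2}$, $\|\Gamma''\|\le1$, and
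\[
\langle\Gamma(r),\Gamma(r')\rangle=\sinc(r-r'),\qquad\sinc r:=\frac{\sin r}r .
\]
For $0<\omega\le1$, the linear map $V_0=\omega^2Id-\omega B$ is $\frac12$-cocoercive. Let $(X^0,Z^0)$ solve \eqref{pair} with $V=V_0$ and initial point $\Gamma(0)$. By Taylor's formula, the errors $e_X=X^0-\Gamma(\omega m)$ and $e_Z=Z^0-\Gamma(\omega m+\omega\ell)$ satisfy
\[
\dot e_X=g(e_Z-e_X)+R_1,\qquad\dot e_Z=a(e_X-e_Z)-V_0e_Z+R_2,
\]
where $\|R_1\|\le\frac12g\omega^2\ell^2$ and $\|R_2\|\le\frac12a\omega^2\ell^2+\omega^2$. Apply Lemma \ref{le:max} with $\phi=\|\cdot\|$, using that $V_0$ is monotone. If $\ell\le L$ on $[0,T]$, we obtain
\begin{equation}\label{linear}
\max\{\|e_X\|,\|e_Z\|\}\le\omega^2T(1+L/2)\qquad\text{on }[0,T].
\end{equation}
If $\ell$ is bounded by $L$ on $[0,\infty)$, take $\omega^2=1/((4+2L)T)$. Then
\[
\|V_0X^0(T)\|\ge\omega\|BX^0(T)\|\ge\omega\big(3^{-1/2}-\tfrac14\big),
\]
and the Claim follows. So we assume that $\ell$ is unbounded.

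\emph{Step 3: choice of a time window.} Call $s$ a record if $\ell(s)=\max_{[0,s]}\ell$. Given a record $s$, define $T$ by $\sigma(T)=\sigma(s)+1$, and put $L=\max_{[0,T]}\ell$. There are records with $\ell(s)$ arbitrarily large and $L\le e^3\ell(s)$. Otherwise, passing repeatedly to a maximum point of $\ell$ on $[0,T]$ would give records $s_j$ with $\sigma(s_j)\le\sigma(s_0)+j$ and $\ell(s_j)\ge e^{3j}\ell(s_0)>0$. This contradicts $\ell(t)\le t$ and \eqref{sigma}.

For all sufficiently late records of this kind,
\begin{equation}\label{window}
\ell\ge c_0L\quad\text{on }[s,T],
\end{equation}
where $c_0\in(0,1]$ depends only on the coefficients. Indeed, if $q\le\bar q$, then $\dot\ell\ge-\bar qg\ell$, so $\ell\ge e^{-\bar q}\ell(s)$ on $[s,T]$. In the other case $qg$ is eventually monotone, and it must be nonincreasing because $\ell$ is unbounded. At a record $\dot\ell(s)\ge0$, so $q(t)g(t)\ell(s)\le1$ for $t\ge s$. The equation for $\ell$ then gives $\ell(t)\ge\ell(s)$ for $t\ge s$.

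\emph{Step 4: the operator.} Fix $\varepsilon\in(0,\frac1{200}]$ with $3e^{1-1/\varepsilon}\le c_0/40$. Take a window as above with $L$ large, so that $1\le L\le T$. Put
\[
\omega=\frac\varepsilon{\sqrt{LT}},\qquad\mu=\frac\varepsilon{\sqrt T},\qquad\chi=\frac\varepsilon{2\sqrt L},\qquad\mathbf n=\Gamma(\omega m(T)+2).
\]
Then $\omega L\le\varepsilon$, $2\chi\mu=\varepsilon\omega$ and $2\chi\omega L=\varepsilon\mu$. Let $\Pi$ be the projection of $\R^2$ onto the triangle
\[
\{(f_1,f_2):\ f_2\ge-\mu,\ \ 0\le f_1\le\chi(\mu-f_2)\}.
\]
On this triangle $0\le f_1\le\varepsilon\omega$. For a threshold $\bar u\in[0.4,0.5]$, define $V$ on $E\times\R$ by
\[
V(\zeta,y)=(V_0\zeta+f_1\mathbf n,\ f_2),\qquad(f_1,f_2)=\Pi(u-\bar u,y),\qquad u=\langle\mathbf n,\zeta\rangle .
\]
It is the sum of a $\frac12$-cocoercive map and a $1$-cocoercive map, so it is $\frac13$-cocoercive. The projection has three properties:
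\begin{enumerate}
\item[(a)] if $u\le\bar u$, then $f_1=0$ and $f_2=\max\{-\mu,\min\{y,\mu\}\}$;
\item[(b)] if $y\le0$, then $f_2\le0$;
\item[(c)] if $\chi(u-\bar u)-y\ge3\chi\omega$, then $f_2\le-2\chi\omega$.
\end{enumerate}
The point in (a) is the projection onto the larger set $\{f_1\ge0,\ |f_2|\le\mu\}$, and it lies in the triangle. In (b), if $f_2>0$, then $(f_1,0)$ would be a closer point of the triangle. Property (c) is clear if $f_2=-\mu$. Otherwise $(\chi,-1)$ is a feasible direction at $(f_1,f_2)$, whence $f_2\le\chi f_1-\big(\chi(u-\bar u)-y\big)\le-2\chi\omega$.

By (a), $V(0)=0$. Let $x=(X,y_x)$ and $z=(Z,y_z)$ solve \eqref{pair} from $(\Gamma(0),0)$. Put $u_x=\langle\mathbf n,X\rangle$ and $u_z=\langle\mathbf n,Z\rangle$. In the differential equations below, $f_1$ and $f_2$ are evaluated at $z(t)$.

\emph{Step 5: motion in the direction $\mathbf n$.} Let $t_1\ge0$ be the first time with $\omega(m(T)-m(t_1))\le1$, and put
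\[
r(t)=2+\omega\big(m(T)-m(t)-\ell(t)\big).
\]
The bound in \eqref{linear} is at most $\frac32\varepsilon^2$. If $t_1>0$, then on $[0,t_1]$ we have $r\ge3-\varepsilon$, so $\langle\mathbf n,Z^0\rangle\le\sinc r+\frac32\varepsilon^2<0.4$. By (a) and uniqueness, $x=(X^0,0)$ and $z=(Z^0,0)$ on $[0,t_1]$. On $[t_1,T]$, Lemma \ref{le:max}(i) applies with $e_1=e_2=0$ to
\[
U=\|X-X^0\|-\varepsilon\omega\big(m-m(t_1)\big),\qquad W=\|Z-Z^0\|-\varepsilon\omega\big(m+\ell-m(t_1)\big).
\]
Both are nonpositive at $t_1$, and so remain nonpositive. Consequently, on $[0,T]$,
\begin{equation}\label{close}
\max\big\{\|X-\Gamma(\omega m)\|,\ \|Z-\Gamma(\omega m+\omega\ell)\|\big\}\le\tfrac32\varepsilon^2+\varepsilon(1+\varepsilon)\le0.01 .
\end{equation}
Since $\sinc2=0.454\ldots$, the continuous map $\bar u\mapsto u_x(T)$ sends $[0.4,0.5]$ into itself. We fix $\bar u$ so that
\begin{equation}\label{fixed}
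u_x(T)=\bar u .
\end{equation}

Put $D=-\langle\mathbf n,V_0Z\rangle-f_1$ and $P=u_z-u_x$, so that $\dot P=D-qgP$ and $P(0)=0$. By \eqref{close}, $|D|\le2\omega$ on $[0,T]$, and hence $|P|\le2\omega\ell$. On $[t_1,T]$ we have $\pi/2\le r\le3$, so
\[
\langle\mathbf n,B\Gamma(\omega m+\omega\ell)\rangle=\frac{\sin r-r\cos r}{r^2}\ge\frac19 .
\]
With \eqref{close}, this gives $D\ge\omega(\frac19-0.01-2.01\varepsilon)\ge\omega/20$ there. Thus $Q=P-\omega\ell/20$ satisfies $\dot Q\ge-qgQ$ on $[t_1,T]$.

If $t_1=0$, then $Q\ge0$ on $[0,T]$. So $u_x$ is nondecreasing and $u_x(0)\le\bar u$. If $t_1>0$, we already know that $u_x(0)<0.4$. Moreover,
\[
1=\omega\big(m(T)-m(t_1)\big)\le\varepsilon\big(\sigma(T)-\sigma(t_1)\big),
\]
so $\sigma(s)-\sigma(t_1)\ge1/\varepsilon-1$. Since $|Q(t_1)|\le3\omega L$ and $q\ge1$, it follows that $Q\ge-3\omega Le^{1-1/\varepsilon}\ge-c_0\omega L/40$ on $[s,T]$. In both cases, \eqref{window} and \eqref{fixed} yield
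\begin{equation}\label{advance}
u_x(0)\le\bar u,\qquad\bar u-u_x(s)=\int_s^TgP\ge\frac{c_0\omega L}{40}.
\end{equation}

\emph{Step 6: the trajectory cuts the corner.} Apply Lemma \ref{le:max}(i) to $-y_x$ and $-y_z$. By (b), their maximum has nonpositive derivative almost everywhere on the set where it is positive. Hence $y_x,y_z\ge0$. Next let
\[
U=\chi(u_x-\bar u)-y_x-3\chi\omega,\qquad W=\chi(u_z-\bar u)-y_z-3\chi\omega .
\]
Then $\dot U=g(W-U)$ and $\dot W=a(U-W)+\chi D+f_2$. By (c) and $|D|\le2\omega$, we have $\chi D+f_2\le0$ whenever $W\ge0$. Since $U(0)=W(0)\le0$, the same argument gives $W\le0$ on $[0,T]$. Therefore $-e^\sigma U$ is nondecreasing. By \eqref{fixed} and \eqref{advance},
\[
y_x(T)+3\chi\omega=-U(T)\ge-e^{-1}U(s)\ge\frac{c_0\chi\omega L}{40e}.
\]
For $L$ large, this gives $y_x(T)\ge c_0\chi\omega L/200=c_0\varepsilon\mu/400$. Finally, by \eqref{fixed} and (a),
\[
\|V(x(T))\|\ge\min\{y_x(T),\mu\}\ge\frac{c_0\varepsilon^2}{400\sqrt T}.
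\]
This proves the Claim.
\end{proof}

\begin{remark}
The function $q$ is constant for \eqref{DS}, where it equals $(\alpha-1)/\gamma$, and for the system of \cite{ABN}, where it equals $1$. The monotonicity alternative holds whenever the three coefficients are constant multiples of powers of $t$. If $\beta(t)\theta(t)$ is bounded, then $\tau(t)=O(t)$, so Theorem \ref{th:barrier} excludes every prescribed improvement of $o(t^{-1/2})$. By Theorem \ref{th:upper}, system \eqref{DS} with $\gamma>1$ attains this limit.
\end{remark}

\section{Residual analysis of the inertial algorithm}\label{sec4}

We return to constant parameters $\alpha,\beta,\gamma$ and turn to \eqref{AL}.

\begin{theorem}\label{th:discrete}
Assume \eqref{H} and $\beta<2\gamma\nu$, and let $(x_n)$ be generated by \eqref{AL}. The following hold.
\begin{enumerate}
\item[(i)] If $\gamma>1$, then $\sum_n\|\A_\eta(x_n)\|^2<\infty$.
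\item[(ii)] $\|\A_\eta(x_n)\|=O(n^{-\kappa})$. If $\gamma\neq1$, or if $(x_n)$ converges strongly, then $\|\A_\eta(x_n)\|=o(n^{-\kappa})$.
\item[(iii)] Let $\psi$ be a gauge and let $\A$ be the operator of Theorem \ref{th:lower}. If $x_0=x_1=(R,R)$ with $R$ large enough, then
\[
\sum_{n}\frac{\|\A_\eta(x_n)\|^2}{\psi(n)^2}=\infty,\qquad\limsup_{n\to\infty}\frac{n^\kappa\|\A_\eta(x_n)\|}{\psi(n)}=\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The identities used in Section \ref{sec3} have exact discrete versions. Put
\[
d_n=x_n-x_{n-1},\qquad v_n=\A_\eta(z_n),\qquad w_n=\prod_{j=1}^n\Big(1+\frac\gamma j\Big),\qquad p_n=x_n+\frac{n-\alpha}{\alpha-1}d_n .
\]
The ratio $w_n/n^\gamma$ has a positive limit, and $w_n-w_{n-1}=\gamma w_{n-1}/n$ is comparable to $n^{\gamma-1}$. From $(n+\gamma)x_n=nx_{n-1}+\gamma z_n$ and $nd_{n+1}=(n-\alpha)d_n-\beta v_n$ we obtain
\begin{equation}\label{davg}
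w_nx_n=w_sx_s+\sum_{j=s+1}^n(w_j-w_{j-1})z_j,\qquad p_{n+1}=p_n-bv_n .
\end{equation}
For $n>\alpha$, the point $p_n$ lies on $[x_n,z_n]$, and
\begin{equation}\label{dz}
z_{n+1}=a_nx_n+(1-a_n)(z_n-\lambda_nv_n),
\end{equation}
where
\[
a_n=1-\frac{(n+1+\gamma)(n-\alpha)}{n^2}\in[0,1],\qquad\lambda_n=\frac{\beta n}{\gamma(n-\alpha)} .
\]

For (i) and (ii), let $\mathfrak m$ give the indices $s<j\le n$ masses proportional to $w_j-w_{j-1}$. By \eqref{davg} and Lemma \ref{le:mean}, the inequalities \eqref{basic} hold with sums. For $\gamma\neq1$, the proof of Theorem \ref{th:upper} now applies with $d_j$ in place of $\dot x$ and with $s$ rounded up to an integer. Its Fubini step uses only $\sum_{n\ge j}n^{-\gamma}\le Cj^{1-\gamma}$ and $\sum_{j\le n}j^{\gamma-2}\le Cn^{\gamma-1}$, which hold for $\gamma>1$. For $\gamma=1$, identity \eqref{critical} becomes
\[
(n-s)S=\frac{\|p_{s+1}-\bar z\|^2-\|p_{n+1}-\bar z\|^2}{2b}+\sum_{j=s+1}^n\Big(\langle v_j,z_j-p_j\rangle+\frac b2\|v_j\|^2\Big).
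\]
Since $\|z_j-p_j\|\le Cj\|d_j\|$, the last sum tends to $0$ as $s\to\infty$ by Proposition \ref{pr:THF}. The conclusion follows as before.

For (iii), recall that $\A_\eta=V=(Id-J)/\lambda$ with $\lambda\ge2\nu>\beta/\gamma$. Choose $n_0>\alpha$ such that $\lambda_n\le\lambda$ for $n\ge n_0$. As $V$ is bounded, the distances from $x_{n_0}$ and $z_{n_0}$ to $(R,R)$ are bounded independently of $R$. As $\Phi(u)\le u_+/2$, both points lie in $K\cap\{u\ge1\}$ when $R$ is large.

Let $\phi$ be convex with $\phi\circ J\le\phi+\lambda\delta$ and $\delta\ge0$. For $n\ge n_0$, formula \eqref{dz} writes $z_{n+1}$ as a convex combination of $x_n$, $z_n$ and $Jz_n$. Also $x_{n+1}\in[x_n,z_{n+1}]$. Hence
\[
\max\{\phi(x_{n+1}),\phi(z_{n+1})\}\le\max\{\phi(x_n),\phi(z_n)\}+\lambda\delta .
\]
This gives \eqref{comparison} with $t_0=n_0$ and $C_0=\lambda$. Together with \eqref{davg}, it proves Lemma \ref{le:traj} for the iterates.

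Steps 1--4 in the proof of Theorem \ref{th:lower} use the dynamics through that lemma, \eqref{avg}, \eqref{p} and Proposition \ref{pr:THF}, all of which are now available. Round $s$ and $t_k'$ down, round $\sqrt T$ up, and read $|G|$ as a cardinality. Continuity in time was used only for the inequality $x^1(t_k)\ge r$ in \eqref{hit}. Here it follows from $x^1_{t_k}\ge2r-\|d_{t_k}\|\ge2r-C/T\ge r$. Thus \eqref{low1} and \eqref{low2} hold at integer times, which proves (iii).
\end{proof}

\begin{remark}
For $\gamma>1$, statements (i) and (ii) are exactly the classical guarantees of the Krasnosel'ski\u\i--Mann iteration without inertia. For $\gamma<1$, the worst-case rate is slower than that. To benefit from the $o(1/n)$ estimate of \cite{THF}, an implementation of \eqref{AL} should return $z_n$ rather than $x_n$.
\end{remark}

\section{Examples}\label{sec5}

We illustrate the theory with three examples for \eqref{DS} under \eqref{H}. The first shows that the fast rate already fails for very simple functions.

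\begin{example}
Let $j\ge3$ be an integer, $\rho=0$, and $\A=\partial F$ with
\[
F(u,y)=\max\{u_+^{2j},\,y_+^2\}.
\]
This is the setting of Section \ref{sub:opt} with $\Phi(u)=u_+^j$, $H(y)=y_+^2$ and $\lambda=\eta$. Start at rest from $(1,1)$. Lemma \ref{le:traj}(ii) with $r=(4jC_0t)^{-1/(2j-2)}$ gives $x^1(t)\ge ct^{-1/(2j-2)}$ for large $t$.

On the other hand, $F(Jz)\le\langle v,Jz\rangle=O(1/t)$, so $z^1=O(t^{-1/(2j)})$. By \eqref{avg}, $x^1=O(t^{-\delta})$ for some $\delta>0$. Hence $x^1(t/2)\ge2^{\delta/2}x^1(t)$ for arbitrarily large $t$. For such $t$, let $\Lambda$ be the tangent to $\Phi$ at $x^1(t)$. Lemma \ref{le:traj}(i), applied to $y-\Lambda(u)$, gives
\[
\Delta(x(t))\ge2^{-\gamma}(\Phi-\Lambda)\big(x^1(t/2)\big)\ge c\,\big(x^1(t)\big)^j .
\]
By Lemma \ref{le:valley}(ii),
\[
\limsup_{t\to\infty}t^{j/(2j-2)}\|\A_\eta(x(t))\|>0 .
\]
For $F=\max\{u_+^6,y_+^2\}$, the residual of $x(t)$ is therefore not $o(t^{-3/4})$, whatever the parameters. The exponent tends to $\frac12$ as $j\to\infty$.
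\end{example}

\begin{example}
Let $\A_\eta$ be affine and $\gamma>1$. Applying $\A_\eta$ to the convex combination \eqref{avg} gives $\|\A_\eta(x(t))\|=o(1/t)$. The test problems of \cite{THF} are linear, so for $\gamma>1$ they cannot display the loss found here.
\end{example}

\begin{example}
Let $\HH=\R$. In the proof of Theorem \ref{th:upper}, the mean $\bar z$ equals $z(r)$ for some $r\in[s,t]$, so $|\A_\eta(\bar z)|=o(1/s)$. Taking $s=\varepsilon t^{\gamma/(\gamma+1)}$ and then letting $\varepsilon\to0$ gives $|\A_\eta(x(t))|=o(t^{-\gamma/(\gamma+1)})$ for every $\gamma>0$. Thus, for $\gamma>1$, two is the least dimension in which Theorem \ref{th:lower} can hold.
\end{example}

\section{Conclusion}\label{sec6}

For the implicit Newton-like system \eqref{DS} and the algorithm \eqref{AL}, the residual of the trajectory has the exact worst-case exponent $\min\{\frac12,\frac\gamma{\gamma+1}\}$, although the extrapolated point has residual $o(1/t)$. No choice of coefficients covered by Theorem \ref{th:barrier} raises the exponent above $\frac12$. The Taylor expansion that links the implicit and explicit corrections therefore does not transfer residual estimates.

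Three points are not settled here. For $\gamma=1$ in infinite dimension, we prove only $O(t^{-1/2})$ unless the trajectory converges strongly. Theorem \ref{th:barrier} does not cover the weakly damped range $\alpha(t)\theta(t)<1+\dot\theta(t)$. Finally, we have not proved its analogue for algorithms with general coefficients.

\end{document}
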